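# How Many Conflicts per Object Can Lower-Bounded Clustering Absorb?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower-bounded clustering asks for a partition of a set of objects into clusters of cardinality at least $k$. Pairs of objects that violate the triangle inequality (*conflicts*) make the problem inapproximable, and the known remedies take time exponential in a global measure of these conflicts. We ask what is possible if every object may be involved in up to $\Delta$ conflicts.

For minimising the maximum radius we determine the answer asymptotically, including the leading constant. Let $k$ be fixed and sufficiently large, let $1\le\Delta<k/3$, and put $\lambda=\ln k/\ln(k\ln k/\Delta)$. Unless $\mathsf P=\mathsf{NP}$, the best ratio achievable in polynomial time lies between $\lambda-6$ and $(1+o(1))\lambda+14$. If $\Delta\le k^{1-\varepsilon}$ for fixed $\varepsilon>0$ and large $k$, ratio $1/\varepsilon+13$ is achievable in polynomial time even with $k$ as part of the input. For $k\ge6$ and $\Delta\ge 3k$, every constant ratio is NP-hard. For minimising the maximum diameter with fixed $k>3\Delta$, the best ratio is $\Theta(\Delta)$, unless $\mathsf P=\mathsf{NP}$.

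**Keywords and phrases** clustering, triangle inequality, conflict graph, approximation threshold

## 1 Introduction

Clustering with a lower bound $k$ on the cluster cardinalities is a basic model for anonymisation. On metric instances, the maximum radius and the maximum diameter can both be approximated with ratio 2 [1, 2]. For general distances, no constant ratio is possible unless $\mathsf P=\mathsf{NP}$ [1].

Casel [5] studied the instances between these extremes through the *conflict graph*, whose edges are the pairs that violate the triangle inequality. She obtained ratios 2 and 3 in time exponential in its number of vertices, its number of edges, or its vertex cover number. Later work on non-metric TSP likewise counts all violating triangles, or the vertices needed to hit them [3, 13]. Such measures suit data with a few anomalous objects. They do not suit data in which every object is slightly anomalous. If the conflicts form a perfect matching, all running time bounds in [5] are already exponential in the number of objects.

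The lower bound $k$ suggests another comparison. An object with $\Delta$ conflicts sits in a cluster of at least $k$ objects, so for $k$ well above $\Delta$ most of its distances within that cluster behave well. Can large clusters absorb conflicts that occur everywhere? The conclusions of [5] ask whether a small $k$ helps. We show that a large one does.

For radius and $1\le\Delta<k/3$, the price of the conflicts is
$$\lambda=\frac{\ln k}{\ln (k/\Delta)+\ln\ln k}.$$
For large fixed $k$, ratio $(1+o(1))\lambda+14$ is achievable in polynomial time, and every ratio below $\lambda-6$ is NP-hard. Thus $k^{1-\varepsilon}$ conflicts per object cost a ratio of $1/\varepsilon\pm\mathcal O(1)$, while $k/4$ conflicts per object cost about $\ln k/\ln\ln k$. For diameter and fixed $k>3\Delta$, the price is $\Theta(\Delta)$. So diameter, which has the better guarantees in [5], is here by far the more sensitive objective.

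Our algorithm for radius uses that a few well-chosen centres have no common conflict partner. It opens such a group of centres wherever there are enough objects to fill their clusters. What remains is too thin to branch in three directions, which bounds its treewidth and lets us compute centres by dynamic programming. The lower bound uses instances that branch in exactly three directions, and this is why the leading constants agree.

Besides [5], the closest work we know is by Li, Yi and Zhang [11]. They give a 2-approximation for metric lower-bounded clustering in which points of equal colour must be separated. There the excluded pairs form disjoint cliques on top of a metric. Here the conflict graph is any graph of bounded degree, and no metric is given.

## 2 Preliminaries

The $\mathcal O^*$-notation hides polynomial factors. Each numbered statement is proved by the argument that leads up to it.

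### 2.1 Problem Definition

An instance consists of an integer $k$, a set $V$ of $n\ge k$ vertices, and a symmetric non-negative distance $d$ with $d(v,v)=0$. A *$k$-cluster* is a partition of $V$ into *clusters* of cardinality at least $k$. For a cluster $P$, let
$$\mathrm{rad}(P)=\min_{c\in P}\max_{v\in P}d(c,v),\qquad \mathrm{diam}(P)=\max_{u,v\in P}d(u,v).$$
A vertex $c$ attaining the minimum is a *centre* of $P$. We write RAD-$k$-CLUSTER and DIAM-$k$-CLUSTER for the problems of minimising the largest radius and the largest diameter. In [1, 5] they are called $(\|\cdot\|_\infty,\mathrm{rad})$- and $(\|\cdot\|_\infty,\mathrm{diam})$-$k$-CLUSTER.

As usual for bottleneck problems [8], we assume that the optimum value $\rho$ is known. Formally, our algorithms try all values of $d$, abandon runs that fail or exceed the time bound, and return the best solution found.

Let $H$ be the graph of pairs with $d(u,v)\le\rho$. Let $h$ be its unweighted shortest-path distance, and let $B(v,j)=\{u: h(u,v)\le j\}$. For the analysis we fix an optimum solution, call its sets *optimal clusters*, and fix a centre $c_P$ for each. Under either objective, $P\subseteq B(c_P,1)$.

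### 2.2 Conflicts

A pair $\{u,v\}$ is a *conflict* if $d(u,v)>d(u,x)+d(x,v)$ for some $x\in V$. Let $C(v)$ be the set of vertices in conflict with $v$. Throughout, $\Delta\geq 1$ is an integer, and an instance has *conflict degree at most $\Delta$* if $|C(v)|\le\Delta$ for all $v$.

In general, a pair that is not a conflict can still be arbitrarily far apart although a short path of $H$ joins it. We first show that $k>3\Delta$ rules this out.

Let $u=p_0,\dots,p_\ell=v$ be a shortest path in $H$. An optimal cluster contains at most three of its vertices. The optimal clusters meeting the path therefore contain at least $k(\ell+1)/3>\Delta(\ell+1)$ vertices, and one of these, $w$, is in conflict with no $p_i$. Let $p_j$ lie in the optimal cluster of $w$. The triangle inequality through its centre gives $d(w,p_j)\le2\rho$. Each step along the path increases $d(w,p_i)$ by at most $\rho$, so
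$$d(w,u)\le(j+2)\rho\quad\text{and}\quad d(w,v)\le(\ell-j+2)\rho.$$
If $\{u,v\}$ is not a conflict, the sum bounds $d(u,v)$.

▶ **Lemma 1.** *Let the conflict degree be at most $\Delta<k/3$. If $u,v$ are connected in $H$ and not in conflict, then $d(u,v)\le(h(u,v)+4)\rho$.*

Our second tool is the standard greedy covering argument, see [12]. Given $Z\subseteq V$, pick any $y_1\in Z$ and let $D=C(y_1)$. Since $\sum_{y\in Z}|C(y)\cap D|\le\Delta|D|$, some $y_2\in Z$ has $|C(y_2)\cap D|\le|D|\Delta/|Z|$. Replace $D$ by this intersection and repeat. After $t$ picks, $|D|\le\Delta^t/|Z|^{t-1}$.

▶ **Lemma 2.** *Let the conflict degree be at most $\Delta$. If $|Z|^{t-1}>\Delta^t$, then a non-empty set $Y\subseteq Z$ with $|Y|\le t$ and $\bigcap_{y\in Y}C(y)=\emptyset$ can be found in polynomial time.*

## 3 Approximation for Bounded Conflict Degree

In this section, the conflict degree is at most $\Delta<k/3$.

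### 3.1 Radius

Let $s\ge1$ and $t\ge2$ be integers with
$$3s-2\le t\le k/3\qquad\text{and}\qquad(sk)^{t-1}>\Delta^t.\tag{1}$$
Put $r=\lceil(t-1)/3\rceil$, $R=3r+1$, $z=3s-2$ and $\alpha=R+z+9$. Then $s\le z\le t\le R\le t+2$, and $14\le\alpha\le t+3s+9$. We say that $v$ *fits* $x$ if $d(v,x)\le\alpha\rho$. The algorithm has three steps.

**step (1)** Start with $A=V$. While some $g\in V$ satisfies
$$|B(g,z)\cap A|\ge sk\quad\text{and}\quad|B(g,R)\cap A|\ge tk,$$
make $g$ a *hub*. Choose $Y_g\subseteq B(g,z)\cap A$ by Lemma 2, and remove $W_g=B(g,R)\cap A$ from $A$.

**step (2)** Let $\delta(v)$ be the $h$-distance from $v$ to the nearest hub, possibly $\infty$, and let $U=\{v:\delta(v)\ge R+6\}$. Compute a smallest set $X\subseteq V$ that *dominates* $U$, meaning that it meets $B(u,1)$ for every $u\in U$.

**step (3)** Use $X\cup\bigcup_gY_g$ as the set of centres. By a flow computation, give each centre $k-1$ private non-centre vertices that fit it. Assign every other vertex to any centre that it fits.

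We have to show that step (2) is efficient and that step (3) succeeds.

From now on, $A$ denotes the final set $\{v:\delta(v)>R\}$. Every optimal cluster containing a vertex with $\delta\ge R+3$ is a subset of $A$. Let $\Gamma$ be the graph whose vertices are the optimal clusters inside $A$, with two of them adjacent if an edge of $H$ joins them. The analysis rests on three properties.

**(i)** *Every ball of radius $r$ in $\Gamma$ has at most $t-1\le 3r$ vertices, and every cluster in $\Gamma$ has fewer than $tk$ elements.*

A cluster at $\Gamma$-distance $j$ from $P$ lies in $B(c_P,3j+1)\cap A$. If the ball of radius $r$ around $P$ contained $t$ clusters, then by connectivity the ball of radius $s-1$ would contain at least $s$. So $c_P$ would still qualify as a hub. The same holds if $|P|\ge tk$.

**(ii)** *For every smallest dominating set $X$ of $U$, there are distinct optimal clusters $P_x$, $x\in X$, such that $P_x$ meets $U\cap B(x,1)$.*

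Let $X'\subseteq X$, and consider the optimal clusters that meet $U\cap B(x,1)$ for some $x\in X'$. Replacing $X'$ by their centres keeps $U$ dominated, so there are at least $|X'|$ of them. Hall's theorem gives the claim.

**(iii)** *Every optimal cluster $P$ contains at most $t-1$ vertices of $X$.*

If $x\in X\cap P$, then $\delta(x)\ge R+5$. So $P$ and $P_x$ are equal or adjacent vertices of $\Gamma$, and (i) and (ii) apply.

**The remainder has small treewidth.** Graphs of linear growth have bounded treewidth [4]. We need an elementary variant for a single radius.

Suppose that a graph has treewidth at least $3r$. Among its topological minors of treewidth at least $3r$, let $K$ have the fewest vertices. Then $K$ has at least $3r+1\ge4$ vertices.

The graph $K$ is 3-connected. Otherwise, splitting it along a smallest separator would show that it is a subgraph of a clique-sum of two smaller topological minors. (For a separator of size two, a path through the other side supplies the edge between its vertices.) One of these minors would have treewidth at least $3r$.

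Now fix a branch vertex $u$ of a subdivision of $K$. If the ball of radius $r$ around $u$ contains all branch vertices, it has more than $3r$ vertices. If it misses one, three internally disjoint paths lead there from $u$, and each contributes $r$ inner vertices to the ball. Again the ball has more than $3r$ vertices.

▶ **Lemma 3.** *Let $r\ge1$. If every ball of radius $r$ in a graph has at most $3r$ vertices, then its treewidth is less than $3r$.*

**Implementing step (2).** Lemma 3 applies to $\Gamma$, but the algorithm does not know $\Gamma$. We transfer the bound to a graph that it can compute.

Let $b$ be an upper bound on the size of balls of radius 6 in $\Gamma$. By (i) we can take $b=\mathcal O(t)$: either $r\ge6$, or $\Gamma$ has constant maximum degree.

Let $V'=\bigcup_{u\in U}B(u,1)$. Choose a maximal set $S\subseteq V'$ with pairwise $h$-distances at least 3, and partition $V'$ into *cells* $V_a\subseteq B(a,2)$, $a\in S$. The optimal clusters $P(a)$ containing the vertices $a\in S$ are distinct.

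On a path of length at most two between vertices of $V'$, we have $\delta\ge R+4$ throughout. Hence every vertex of $V_a$ lies in a cluster within $\Gamma$-distance 2 of $P(a)$. By (i), $|V_a|\le btk$. By (ii), a smallest dominating set $X$ has $|X\cap V_a|\le b$, because $P_x$ is within $\Gamma$-distance 3 of $P(a)$ for each $x\in X\cap V_a$.

Finding $X$ is therefore a minimum-cost constraint satisfaction problem. Its variables are the sets $X\cap V_a$, each with at most $(btk+1)^b=k^{\mathcal O(t)}$ possible values. Each $u\in U$ imposes one constraint on the cells meeting $B(u,1)$. If $V_a$ and $V_{a'}$ share a constraint, then $P(a)$ and $P(a')$ are within $\Gamma$-distance 6. So the constraint graph is isomorphic to a subgraph of the sixth power of $\Gamma$.

Take a tree decomposition of $\Gamma$ of width less than $3r$, and replace each element of each bag by its ball of radius 6. The result is a decomposition of the sixth power, of width $\mathcal O(t^2)$. A tree decomposition of the constraint graph with width $\mathcal O(t^2)$ can thus be found in time $\mathcal O^*(2^{\mathcal O(t^2)})$ by [10]. Dynamic programming over the values of the variables in each bag computes $X$ in time $\mathcal O^*(k^{\mathcal O(t^3)})$.

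**Feasibility of step (3).** Every vertex fits some centre. For $v\in U$ this holds by step (2). Any other vertex $v$ is within $h$-distance $R+5$ of a hub $g$. Some $y\in Y_g$ is not in conflict with $v$, and $v$ fits $y$ by Lemma 1.

It remains to find pairwise disjoint sets, one for each centre, that contain this centre and consist of at least $k$ vertices fitting it. For $Y_g$ we use only vertices of $W_g$, and for $X$ only vertices of $A$.

For a hub $g$, take disjoint $k$-element sets $Q_y\subseteq W_g$ with $y\in Q_y$, for $y\in Y_g$. By Lemma 1, all of $W_g\setminus C(y)$ fits $y$. If $v\in Q_y$ does not fit $y$, then it fits another $y'\in Y_g$. Exchange $v$ with a vertex of $Q_{y'}\setminus(C(y)\cup\{y'\})$, which exists because $k>\Delta+1$. Each exchange reduces the number of vertices that do not fit their centre.

For $X$ we use a similar exchange between *bins*, each of which has an *anchor*. The bin of $x\in X$ has anchor $x$ and initial content $P_x$. In addition, each optimal cluster $P\subseteq A\setminus U$ is a *spare bin* with anchor $c_P$. The bins are disjoint subsets of $A$, each of size at least $k$.

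A vertex in the bin of $x$ is *misplaced* if it belongs to $X\setminus\{x\}$ or does not fit $x$. Since $P_x\subseteq B(x,3)$, Lemma 1 and (iii) show that this bin starts with at most $\Delta+t-1$ misplaced vertices. Each misplaced $v\in P_x$ gets a *target bin*:

- If $v\in X$, the target is the bin of $v$.
- If $v\in U\setminus X$, it is the bin of some $x'\in X\cap B(v,1)$.
- Otherwise $\delta(v)\in\{R+4,R+5\}$, because $P_x$ meets $U$. Some $v'\in B(v,2)$ then has $\delta(v')=R+3$. Its optimal cluster is a spare bin, and this is the target.

In every case the anchor $a$ of the target satisfies $h(v,a)\le3$.

While some $v$ is misplaced in the bin of some $x$, exchange it with a vertex $w$ of its target bin, and *freeze* $w$. Here we choose $w$ unfrozen and outside $X\cup C(x)$.

Unfrozen vertices always lie within $h$-distance 3 of their current anchor. Thus
$$h(x,w)\le h(x,v)+h(v,a)+h(a,w)\le9,$$
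and $w$ fits $x$ by Lemma 1. After the exchange, neither $v$ nor $w$ is misplaced.

A suitable $w$ always exists. In the bin of a centre, every frozen vertex has replaced an initially misplaced one. Counting the bin's own centre as well, at most $\Delta+t$ of its vertices are frozen or in $X$. A spare bin has no frozen vertex and at most $t-1$ vertices of $X$. In total, at most $2\Delta+t<k$ vertices are excluded.

When no misplaced vertex remains, add each $x\in X$ to its own bin if necessary, and discard the spare bins. This gives the required sets, and hence:

▶ **Theorem 4.** *Let $s\geq1$ and $t\geq2$ satisfy (1). For conflict degree at most $\Delta<k/3$, a $(t+3s+9)$-approximation for RAD-$k$-CLUSTER can be computed in time $\mathcal O^*(k^{\mathcal O(t^3)})$.*

For example, $s=1$ and $t=2$ give ratio 14 in polynomial time whenever $k\ge7$ and $\Delta<\sqrt k$. More generally, if $\Delta\le k^{1-\varepsilon}$, then $s=1$ and $t=\lfloor1/\varepsilon\rfloor+1$ satisfy all requirements for large $k$.

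▶ **Corollary 5.** *For every $0<\varepsilon<1$ there is a $k_0$ such that RAD-$k$-CLUSTER has a polynomial-time $(\lfloor1/\varepsilon\rfloor+13)$-approximation on instances with $k\ge k_0$ and conflict degree at most $k^{1-\varepsilon}$. Here $k$ is part of the input.*

### 3.2 Diameter

For diameter, the optimal clusters are cliques of $H$, and we treat each component of $H$ separately. A component with fewer than $(\Delta+1)k$ vertices is solved exactly by dynamic programming over its subsets.

In any other component, every ball $B(v,2\Delta+1)$ has at least $(\Delta+1)k$ vertices. This is clear if the ball is the whole component. Otherwise there is a shortest path $v=p_0,\dots,p_{2\Delta}$, and the ball contains the $\Delta+1$ distinct optimal clusters of $p_0,p_2,\dots,p_{2\Delta}$.

Choose a maximal family of disjoint such balls. Add each remaining vertex to a ball whose midpoint is within $h$-distance $4\Delta+2$ of it. Every resulting group has at least $(\Delta+1)k$ vertices and $h$-diameter at most $8\Delta+4$.

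By the Hajnal–Szemerédi theorem, a graph of maximum degree at most $\Delta$ can be partitioned into $\Delta+1$ independent sets whose sizes differ by at most one. Such a partition can be found in polynomial time [9]. Applied to the conflicts inside each group, it gives conflict-free clusters of size at least $k$. Lemma 1 bounds their diameter.

▶ **Theorem 6.** *For conflict degree at most $\Delta<k/3$, an $8(\Delta+1)$-approximation for DIAM-$k$-CLUSTER can be computed in time $\mathcal O^*(3^{(\Delta+1)k})$.*

## 4 Lower Bounds

Our main reductions start from 3-DIMENSIONAL MATCHING. Given disjoint sets $E_1,E_2,E_3$ of equal size and $T\subseteq E_1\times E_2\times E_3$, it asks for triples that cover each element exactly once. The problem is NP-complete even if each element lies in one to three triples [7].

We first rewrite it as a system of *ports* and *sites*. A port is a set of one or two vertices, and distinct ports are disjoint. A site has up to three *options*, each of which is a set of ports.

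- Each $e\in E_2\cup E_3$ has a one-vertex port $\pi_e$, and each $\tau\in T$ has a two-vertex port $\pi_\tau$.
- Each triple $\tau=(e_1,e_2,e_3)$ is a site with options $\{\pi_{e_2},\pi_{e_3}\}$ and $\{\pi_\tau\}$.
- Each $e\in E_1$ is a site with an option $\{\pi_\tau\}$ for each triple $\tau$ containing $e$.

All options of a site contain the same number of port vertices, called the *weight* of the site. The weights sum to the total number of port vertices. A *cover* picks one option per site so that every port is used. By the count, it uses every port exactly once. So covers correspond to perfect matchings, formed by the triples that pick their first option.

To *stretch* an occurrence of a port $\pi$ in an option, replace it by a new port $\pi'$ of the same size, and add a site with options $\{\pi'\}$ and $\{\pi\}$. The weights still sum to the number of port vertices. The existence of a cover is also preserved, since the new site takes $\pi$ exactly when the old option is picked. Repeated stretching turns each occurrence into a *wire* of alternating ports and sites. We call the original ports and sites *junctions*. At most three wires end at each junction. In all cases, $N$ denotes the number of sites.

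### 4.1 Radius

For $k\ge6$, a system defines the following graph $G$. Each option becomes a vertex, adjacent to the vertices of its ports and to the other options of its site. Each site also gets *fillers*, which are adjacent exactly to its options. Their number is such that the numbers of fillers and options, together with the weight, sum to $k$.

Then $G$ has $kN$ vertices, so every $k$-cluster has at most $N$ sets. If a cover exists, the closed neighbourhoods of its options partition $G$ into sets of size $k$.

Now let $k$, $\Delta$ and $m\ge5$ be fixed integers with
$$4m^2\,(6mk/\Delta)^m\le\Delta\le k.\tag{2}$$
Put $R=m-3$, stretch every original occurrence $2R$ times, and let $\mu$ be the shortest-path distance of the resulting graph $G$. A site *sees* a vertex if that vertex is within $\mu$-distance $R-1$ of one of its options. In particular, a site sees everything within $\mu$-distance $R$ of one of its fillers. We need three counts.

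**(a)** *Each vertex has at most $6m$ non-fillers within $\mu$-distance $R$.*

**(b)** *Each vertex is seen by at most $m$ sites.*

**(c)** *Each site sees at most $mk$ fillers.*

For (a) and (b) it suffices to consider non-fillers, since an option is at least as close to any non-filler as the fillers of its site are. Delete the fillers and identify the vertices within each port. This increases no distance. Every wire becomes a path with the repeating pattern port, option, option.

A ball of radius $j$, with $1\le j\le R$, now meets at most one junction. The rest of it consists of at most three subpaths of wires, with at most $3j$ vertices in total. Taking $j=R$ gives at most $6R+3$ non-fillers, which proves (a). A subpath with $\ell$ vertices meets at most $\ell/3+1$ sites. Taking $j=R-1$ thus gives at most $(R-1)+3+1=m$ sites, which proves (b). Finally, if one site sees a filler of another, then the second sees all fillers of the first. So (b) implies (c).

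**Guards.** The reduction for Theorem 9 in [5] uses vertices that accept only certain centres, and these have very many conflicts. We divide this role among many vertices. Let
$$q=\lceil2mk/\Delta\rceil\qquad\text{and}\qquad\gamma=(m+1)\binom{qm}{m}.$$
Since $mk/\Delta\ge5$, we have $\mathrm eq\le6mk/\Delta$. With $\binom{qm}m\le(\mathrm eq)^m$, condition (2) gives
$$m(\gamma+7)\le\Delta/2.\tag{3}$$

For each site, split the fillers that it sees into $qm$ possibly empty *classes* of size at most $\lceil k/q\rceil$. This is possible by (c). For each choice of $m$ classes, designate $m+1$ fillers of the site as its *guards*, using different fillers for different choices. This takes $\gamma$ fillers, and by (3) there are enough.

We declare two kinds of pairs *forbidden*:

- a guard together with any other vertex in one of its $m$ classes;
- a non-filler together with a guard or non-filler at $\mu$-distance between 2 and $R$.

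Set $d=R+1$ on forbidden pairs and $d=\min\{\mu,R+1\}$ elsewhere. The function $\min\{\mu,R+1\}$ is a metric, and $d$ is nowhere smaller. Hence only forbidden pairs can be conflicts. By (a), (b) and (3), the conflict degree is at most
$$m\lceil k/q\rceil+6m+m\gamma\le mk/q+m(\gamma+7)\le\Delta.$$

No edge of $G$ is forbidden, so a cover gives radius 1. Conversely, take a $k$-cluster of maximum radius at most $R$ and fix its centres. Let $f$ be the number of centres that are fillers. Call a site *idle* if none of its options is a centre, and let $N_0$ be the number of idle sites. There are at most $N$ centres, so $f\le N_0$.

Every idle site sees at least $m+1$ filler centres. Otherwise, some $m$ of its classes contain all the filler centres that it sees. One of the $m+1$ guards for these classes is not a centre itself. This guard has distance $R+1$ from every centre, a contradiction.

Double counting with (b) now gives
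$$(m+1)N_0\le mf\le mN_0,$$
so $N_0=0$. The centres are therefore exactly one option from each site. A port vertex has distance $R+1$ from every option not adjacent to it, so these options form a cover.

▶ **Theorem 7.** *For all fixed $k$, $\Delta$ and $m\ge5$ satisfying (2), it is NP-hard to approximate RAD-$k$-CLUSTER with conflict degree at most $\Delta$ within any ratio below $m-2$.*

Some bound on $\Delta$ in terms of $k$ is necessary for any approximation. Take the graph $G$ of the unstretched system. Give its edges distance 1 and all other pairs an arbitrarily large distance $M$.

Conflicts are then pairs at distance two in $G$. Fillers and port vertices have at most three neighbours, each of degree $k-1$. An option has at most eight vertices at distance two. So the conflict degree is at most $3k$.

A cover gives radius 1. In a solution of radius less than $M$, only options have enough neighbours to be centres, and each site needs one for its fillers. As there are at most $N$ centres, they form a cover.

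▶ **Theorem 8.** *For every fixed $k\ge6$, RAD-$k$-CLUSTER with conflict degree at most $3k$ has no polynomial-time constant factor approximation, unless $\mathsf P=\mathsf{NP}$.*

### 4.2 Diameter

Let $k\ge3$ and $\Delta\ge12$. Put $R=\lfloor\Delta/6\rfloor-1$, and again stretch every original occurrence $2R$ times.

This time, represent a site of weight $w$ by a clique on $k-w$ vertices, one of which is its *marker*. Join this clique to all port vertices in the options of the site. Also join any two port vertices that belong to a common option. The graph has $kN$ vertices, and port vertices from different options of one site are non-adjacent.

Let $\mu$ be the shortest-path distance of this graph, and call markers and port vertices *special*. Set $d=R+1$ on non-adjacent pairs of special vertices and $d=\min\{\mu,R+1\}$ elsewhere. As before, only pairs whose distance was raised can be conflicts. A $\mu$-ball of radius $R$ meets at most $3R+1$ sites and ports, so the conflict degree is at most $6R+2\le\Delta$.

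A cover gives a partition into cliques of size $k$, and hence diameter 1. Conversely, suppose all clusters have diameter at most $R$. Then special vertices in a common cluster are adjacent. The $N$ markers are pairwise non-adjacent and there are at most $N$ clusters, so each cluster has exactly one marker. Its port vertices all belong to a single option of that marker's site. These options form a cover.

▶ **Theorem 9.** *For all fixed $k\ge3$ and $\Delta\ge12$, it is NP-hard to approximate DIAM-$k$-CLUSTER with conflict degree at most $\Delta$ within any ratio below $\lfloor\Delta/6\rfloor$.*

Corollary 5 also has no analogue for diameter. Deciding 3-colourability is NP-complete for graphs of maximum degree 4 [7]. Take three disjoint copies of such a graph on $k$ vertices, with a large distance $M$ on edges and distance 1 elsewhere. The conflict degree is at most 4. A $k$-cluster of diameter less than $M$ is a colouring with at most three colours. Conversely, a 3-colouring, with its colours rotated between the copies, gives a $k$-cluster of diameter 1.

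▶ **Proposition 10.** *If $k$ is part of the input, DIAM-$k$-CLUSTER with conflict degree at most 4 has no polynomial-time constant factor approximation, unless $\mathsf P=\mathsf{NP}$.*

## 5 The Approximation Threshold

It remains to compare Theorems 4 and 7. Let $1\le\Delta<k/3$, $L=\ln(k\ln k/\Delta)$ and $\lambda=\ln k/L$. Then $\lambda\ge1/2$ and $L\ge\ln\ln k$, so $L$ tends to infinity with $k$, uniformly in $\Delta$. We may assume $L\ge6$.

For the upper bound, take
$$s=\lceil\lambda/L\rceil\qquad\text{and}\qquad t=\left\lfloor\frac{\ln k}{L-2\ln L}\right\rfloor+2.$$
Then $\ln(sk/\Delta)\ge L-2\ln L$, so $(sk/\Delta)^{t-1}>k>\Delta$. Moreover $3s-2\le\lambda+1\le t$, and $t\le k/3$ for large $k$. Thus (1) holds with $t=\mathcal O(\lambda)$, and
$$t+3s+9\le\left(\frac{L}{L-2\ln L}+\frac3L\right)\lambda+14.$$

For the lower bound we may assume $\lambda\ge7$, as there are no ratios below 1. Take $m=\lfloor\lambda\rfloor-2$. Then $6mk/\Delta\le6\mathrm e^L/L\le\mathrm e^L$, and so
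$$4m^2\,\frac k\Delta\left(\frac{6mk}\Delta\right)^m\le\left(\frac{6mk}\Delta\right)^{m+2}\le\mathrm e^{\lambda L}=k.$$
This is condition (2), and $m-2>\lambda-6$. We obtain the main result.

▶ **Theorem 11.** *Let $k$ be sufficiently large, $1\le\Delta<k/3$ and $\lambda=\ln k/\ln(k\ln k/\Delta)$. Then RAD-$k$-CLUSTER with conflict degree at most $\Delta$ can be approximated with ratio*
$$(1+o(1))\lambda+14$$
*in time $\mathcal O^*(k^{\mathcal O(\lambda^3)})$, where $o(1)$ tends to zero as $k\to\infty$, uniformly in $\Delta$. For every such fixed pair $k,\Delta$, approximation within any ratio below $\lambda-6$ is NP-hard.*

The running time is polynomial for fixed $k$ and quasi-polynomial in general. Table 1 shows the resulting picture.

| Objective | Conflicts per object | Best ratio |
|---|---|---|
| radius | $\Delta=\lfloor k^{1-\varepsilon}\rfloor$ | $1/\varepsilon\pm\mathcal O(1)$ |
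| radius | $\Delta=\lfloor ck\rfloor$, $0<c<1/3$ | $(1\pm o(1))\ln k/\ln\ln k$ |
| radius | $\Delta\ge3k$ | no constant ratio |
| diameter | $1\le\Delta<k/3$ | $\Theta(\Delta)$ |

**Table 1** Polynomial-time approximability for fixed $k$, sufficiently large in terms of $\varepsilon$ or $c$, assuming $\mathsf P\ne\mathsf{NP}$.

## 6 Conclusions

For fixed $k$, lower-bounded clustering remains approximable when every object has conflicts, provided that each has fewer than $k/3$. Up to a constant factor, this is as many as the radius objective tolerates.

We do not know where between $k/3$ and $3k$ approximability for radius ends. The additive constants in Theorem 11 are not optimised, and the exact ratio is open even when the conflicts form a matching. For diameter, Theorems 6 and 9 determine the order of growth but leave the leading constant open.
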